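# Labeled Datasets Can Provably Be Enlarged Without Learning the Labeling Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample amplifier receives $n$ independent draws from an unknown distribution and returns $n+k$ points that pass as independent draws, even to a verifier who knows the distribution. Optimal amplifiers are known for several unsupervised families. We study the problem for two basic supervised models with Gaussian covariates in $d$ dimensions. *(i)* For noiseless halfspaces, $\Theta(\sqrt d)$ examples are necessary and sufficient, although at this sample size no learner beats random guessing by more than $O(d^{-1/4})$. *(ii)* This requires editing the data: an amplifier that only appends an example needs $\Omega(d/\log d)$ of them. *(iii)* For linear regression with signal-to-noise ratio at most $\rho$, we determine the optimal error up to universal constants for all $n,k,d$ and all $\rho\ge1$. The sample complexity is $\Theta(\min\{d,\rho^2\})$, and the error has three regimes around the interpolation threshold.

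## 1 Introduction

Labels are expensive, so training sets are often extended with synthetic examples. One can label new inputs with a fitted model, or combine existing examples as in mixup (Zhang et al., 2018). Neither operation adds information. One may still ask whether the enlarged dataset can be statistically indistinguishable from a genuine one.

Axelrod et al. (2020) formalized this as *sample amplification*. They showed that $\Theta(\sqrt d)$ samples are needed to amplify a discrete distribution on $d$ points or a $d$-dimensional Gaussian with unknown mean, whereas learning takes $\Theta(d)$. They left tight bounds for other natural families open. Axelrod et al. (2024) developed general tools and treated many further families.

Labeled data pose a new difficulty. The verifier knows the labeling rule, so without label noise a single wrong label exposes the amplifier. Yet with $n\ll d$ examples, the label of a fresh input is essentially unpredictable. Nor can the amplifier stay inside the span of its inputs, since $n+1\le d$ genuine inputs are linearly independent. We therefore ask:

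> *How many labeled examples are needed to produce more of them, and can this be done before the labeling rule can be learned?*

**Contributions.** For Gaussian covariates, we determine this sample complexity for both linear classification and linear regression. Section 4 gives a linear-time amplifier for noiseless halfspaces that works from $O(\sqrt d)$ examples, and a matching lower bound. For $n\le d^{2/3}$, its error is optimal up to a logarithm for every $k$. Section 5 determines the error for regression up to constants, including the window around $n=d$. To our knowledge, these are the first tight amplification bounds for either model.

## 2 Related Work

Two lines of research bear on our results: sample amplification itself, and transformations of Gaussian data.

**Sample amplification.** Axelrod et al. (2024) give two general constructions. The first operates on a sufficient statistic. For centered Gaussians with unknown covariance, which include our regression model, its error is $O(kd/n)$, so it needs $n\gtrsim d$. The second shuffles draws from an estimated distribution into the data, and requires the estimate to be accurate in $\chi^2$ divergence. Proposition 4.2 shows that no such append-only method reaches our bound for halfspaces. It is the analogue of a result of Axelrod et al. (2020) for Gaussian means. Lemma B.1 extends their shuffling idea to a block of dependent points, and our lower bounds follow their strategy of comparing Bayesian decision problems at two sample sizes. Feldman et al. (2026) recently applied amplifiers to probability estimation.

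**Transformations of Gaussian data.** Hansen and Torgersen (1974) compare linear models with fixed designs. Here the design is random and must itself be synthesized. Rotating data together with fresh noise is familiar from average-case reductions (Brennan et al., 2018). We also use the standard splitting of a Gaussian design into its signal column and an independent remainder (e.g., Gozeten et al., 2025, Lemma B.1), second-moment bounds for mixtures (Ingster and Suslina, 2003), and the link between version spaces and information gain (Haussler et al., 1994). Our eigenvalue gap estimate adapts the loop-equation method of Bourgade et al. (2022).

## 3 Problem Setup

**Notation.** The symbols $c,C,\lesssim,\asymp$ involve only universal positive constants. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^2}$ for the root mean square of a random variable. The total variation distance $\mathrm{TV}$ between random variables is that between their laws.

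**Sample amplification.** An amplifier $\mathcal A$ is a randomized map from $n$ examples to $n+k$ examples, where $n,k\ge1$. The optimal error for a family $\mathcal P$ is
$$
\varepsilon_{\mathcal P}(n,k)=\inf_{\mathcal A}\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big(\mathcal A(P^{\otimes n}),\,P^{\otimes(n+k)}\big).
$$
The sample complexity at error $\varepsilon$ is the least $n$ with $\varepsilon_{\mathcal P}(n,1)\le\varepsilon$.

**Data models.** In both models $x\sim\mathcal N(0,I_d)$.

- In the halfspace family $\mathcal H$, $y=\operatorname{sign}\langle w,x\rangle$ for an unknown unit vector $w$.
- In the regression family $\mathcal R_\rho$, $y=\langle\beta,x\rangle+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$ and $\beta$ is unknown with $\|\beta\|^2\le\rho$.

The next elementary fact, proved in Appendix A, lets us prove upper bounds for one extra example and lower bounds at constant error.

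**Proposition 3.1.** *The error $\varepsilon_{\mathcal P}(n,k)$ is nonincreasing in $n$, and $\varepsilon_{\mathcal P}(n,k)\le k\,\varepsilon_{\mathcal P}(n,1)$. If $\varepsilon_{\mathcal P}(n,K)\ge1/2$, then $\varepsilon_{\mathcal P}(n,k)\ge\frac14\min\{1,k/K\}$ for all $k$.*

## 4 Analysis for Halfspaces

The signed point $z=yx$ has law $\nu_w$, the standard Gaussian conditioned on $\langle w,z\rangle>0$. The label is a uniform sign independent of $z$. It therefore suffices to amplify $\nu_w$ and then attach fresh signs. We call $\langle w,z\rangle$ the margin of $z$.

**The amplifier.** Suppose $t=n/\sqrt d$ exceeds a large constant, and set
$$
\mu=\sqrt{2/\pi},\qquad L=\sqrt{2\log t},\qquad s=\big\lceil24L^2\sqrt{d/n}\,\big\rceil,\qquad \alpha=\arcsin\frac{L}{\mu\sqrt s}.
$$

1. Let $v$ be the unit vector along the sum of the first $\lfloor n/2\rfloor$ points. Output these points unchanged.
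2. Call the next $s$ points *donors* and relabel them $z_1,\dots,z_s$. Draw $z_0\sim\mathcal N(0,I_d)$, put $S=s^{-1/2}\sum_{j=1}^sz_j$, and form
$$
z_0'=z_0\cos\alpha+S\sin\alpha,\qquad z_j'=z_j-\frac{(1-\cos\alpha)S+z_0\sin\alpha}{\sqrt s}+v\quad(1\le j\le s).\tag{1}
$$
3. Output $z_0',\dots,z_s'$ and the unused points in uniformly random order.

This takes $O(nd)$ arithmetic operations. Appendix B proves the following guarantee and its converse.

**Theorem 4.1.** *For all sufficiently large $d$, all $n\le d^{2/3}$ and all $k$,*
$$
c\min\Big\{1,\frac{k\sqrt d}{n}\Big\}\ \le\ \varepsilon_{\mathcal H}(n,k)\ \le\ C\,\frac{k\sqrt d}{n}\log\Big(2+\frac n{\sqrt d}\Big).
$$
*In particular, the sample complexity at any sufficiently small constant error is $\Theta(\sqrt d)$.*

Three effects explain the threshold. *(i)* Apart from the shift $v$, update (1) rotates the pair $(z_0,S)$. This preserves the law of all coordinates orthogonal to $w$ and gives the new point a margin of about $L$. It costs each donor a margin of $O(L^2/s)$. *(ii)* The vector $v$ has correlation of order $\sqrt{n/d}$ with $w$. This is too little for prediction, but it repays the donors, so no label flips. *(iii)* A unit shift makes each donor only mildly atypical, and about $\sqrt n$ such points can be hidden by shuffling. Up to the factor $L^2$, the requirement $s\ll\sqrt n$ reads $n\gg\sqrt d$.

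For comparison, Lemma B.2 shows that every learner has accuracy at most $1/2+\sqrt{n/d}$ when $w$ is uniformly random. The next result shows that the edits to the input cannot be avoided.

**Proposition 4.2.** *For all sufficiently large $d$ and $n\le cd/\log d$, every amplifier for $\mathcal H$ whose $n+1$ outputs include its $n$ inputs has error at least $1/5$.*

## 5 Analysis for Linear Regression

In regression, the verifier can inspect the residuals $y-\langle\beta,x\rangle$. The amplifier must hide its uncertainty about $\beta$ inside the label noise. Let $\omega=d/\sqrt\rho$ and define $\psi>0$ by
$$
\psi^2=\frac1n\times
\begin{cases}
\rho^2(1-n/d)^3, & n\le d-\omega,\\[2pt]
\sqrt\rho, & |n-d|<\omega,\\[2pt]
d/(n-d), & n\ge d+\omega.
\end{cases}
$$
The expressions agree at the two boundaries.

**Theorem 5.1.** *For all $n,k,d\ge1$ and $\rho\ge1$,*
$$
\varepsilon_{\mathcal R_\rho}(n,k)\asymp\min\{1,k\psi\}.
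$$

The upper bound combines four amplifiers, each using only Gaussian sampling and standard matrix factorizations. All proofs for this section are in Appendix C.

**Proposition 5.2.** *Let $\rho\ge1$ and $a=|n-d|$. Then $\varepsilon_{\mathcal R_\rho}(n,1)$ is at most*

- *(a) $3\rho/\sqrt n$, for all $n$;*
- *(b) $\sqrt d/(n-d-1)$, for $n\ge d+2$;*
- *(c) $C/\sqrt a$, for $d<n\le2d+1$;*
- *(d) $C(1+\rho a^2/d^2)/\sqrt a$, for $d/2\le n<d$.*

The first two amplifiers spread the error of one synthetic label evenly over all available directions. Near $n=d$, the last two improve on these bounds by choosing the singular vectors of the new design. In (d), the one direction about which the data say nothing is spread over the $a$ smallest singular directions, where it affects the labels least.

**Corollary 5.3.** *For $\rho\ge1$, the sample complexity of amplifying $\mathcal R_\rho$ at any sufficiently small constant error is $\Theta(\min\{d,\rho^2\})$.*

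We note three consequences. *(i)* At a fixed signal-to-noise ratio, the sample complexity does not grow with the dimension, and order $\sqrt n/\rho$ examples can be added when $\rho^2\ll n\le d/2$. *(ii)* Once $\rho\ge\sqrt d$, amplification needs $\Omega(d)$ examples. Accurate real-valued labels are thus quadratically harder to amplify than exact signs. *(iii)* For $\rho\ge d^2$ and $1\ll a\le d$, a dataset of size $d+a$ admits order $\sqrt a$ extra examples.

## 6 Discussion

Labeled data can be amplified long before they can be learned, and the threshold depends on the type of label. It is $\sqrt d$ for exact signs and $\min\{d,\rho^2\}$ for noisy linear responses.

For halfspaces, our error bounds differ by a logarithm, and we do not determine the rate for $n>d^{2/3}$. All of our amplifiers use the rotation invariance of Gaussian covariates. Whether the same thresholds hold on the Boolean cube remains open.

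## A Proofs for Section 3

**Proof of Proposition 3.1.** Passing one input through unchanged shows that the error is nonincreasing in $n$. Discarding one output shows that it is nondecreasing in $k$. Composing two amplifiers gives
$$
\varepsilon(n,k+k')\le\varepsilon(n,k)+\varepsilon(n+k,k')\le\varepsilon(n,k)+\varepsilon(n,k').
$$
Hence $\varepsilon(n,k)\le k\,\varepsilon(n,1)$ and $\varepsilon(n,K)\le\lceil K/k\rceil\,\varepsilon(n,k)$. ∎

## B Proofs for Section 4

**Lemma B.1 (Hiding a dependent block).** *Let $(Z_i)_{i\in B}$ be random points and $\mathcal E$ an event. Suppose that for each nonempty $I\subseteq B$, the measure $\Pr(Z_I\in\cdot\,,\ \mathcal E)$ has a density $f_I$ with respect to $\nu^{\otimes I}$, with $\|f_I\|_{L^2(\nu^{\otimes I})}\le\prod_{i\in I}b_i$. Place the block at uniformly random distinct positions among $M\ge2|B|$, and fill the other positions with independent draws from $\nu$. The result is within $\Pr(\mathcal E^c)+C\sum_ib_i/\sqrt M$ of $\nu^{\otimes M}$ in total variation.*

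*Proof.* Restricted to $\mathcal E$, the output has density $\bar f(x)=\mathbb E_\pi f_B(x_\pi)$, where $\pi:B\to\{1,\dots,M\}$ is a uniform injection. Its mean under $\nu^{\otimes M}$ is $q=\Pr(\mathcal E)$.

For independent $\pi,\pi'$, the pairs $(i,i')$ with $\pi(i)=\pi'(i')$ form a partial matching. If it is empty, then $\mathbb E_x[f_B(x_\pi)f_B(x_{\pi'})]=q^2$. Otherwise, integrating out the unshared coordinates and applying Cauchy–Schwarz bounds this expectation by the product of $b_ib_{i'}$ over the matching. A given matching of size $j$ occurs with probability at most $(2/M)^j$. Thus
$$
\operatorname{Var}\bar f\le\sum_{j\ge1}\frac1{j!}\Big(\frac{2(\sum_ib_i)^2}{M}\Big)^j.
$$
The distance is at most $\mathbb E(1-\bar f)_+\le1-q+\sqrt{\operatorname{Var}\bar f}$. This proves the claim when $\sum_i b_i\le\sqrt M$. Otherwise it is trivial. ∎

**Proof of Theorem 4.1, upper bound.** By Proposition 3.1, it suffices to prove $\varepsilon_{\mathcal H}(n,1)\lesssim(\log t)/t$ when $t$ exceeds a large constant. Put $\tau=\sqrt{d/n}=\sqrt n/t$. The assumption $n\le d^{2/3}$ says that $t\le\tau$. For large $t$ we therefore have
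$$
s\le\sqrt n,\qquad \alpha\le\tfrac14,\qquad \mu+\frac L{\sqrt s}\le1,\qquad \frac{L^2}{\mu\sqrt s}\le\frac1L.
$$
Under $\nu_w$, the margin is half-normal with mean $\mu$. The component in $w^\perp$ is an independent standard Gaussian.

*Step 1: the direction $v$.* Let $n_1=\lfloor n/2\rfloor$. By Chebyshev's inequality, with probability $1-C/n$ the sum of the first $n_1$ points has margin at least $\mu n_1/2$, and its component in $w^\perp$ has squared norm at most $2n_1d$. In that case
$$
\kappa:=\langle v,w\rangle\ge1/(8\tau).
$$
Condition on any such first half. It remains to compare the other $M=n-n_1+1$ outputs with $\nu_w^{\otimes M}$.

*Step 2: all labels are correct.* Let $h_j$ and $h_j'$ be the margins of $z_j$ and $z_j'$, and let $\bar h=s^{-1}\sum_{j=1}^sh_j$. Define
$$
\mathcal E=\big\{|h_0|<L-1/L,\ \ |\bar h-\mu|\le L/\sqrt s\big\}.
$$
Gaussian concentration gives $\Pr(\mathcal E^c)\le Ce^{-L^2/2}=C/t$. On $\mathcal E$,
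$$
\big|\sqrt s\,\bar h\sin\alpha-L\big|\le\frac1L,\qquad
(1-\cos\alpha)\bar h+\frac{|h_0|\sin\alpha}{\sqrt s}\le\frac{3L^2}s\le\kappa.\tag{2}
$$
By (1), the first inequality gives $h_0'>0$. The second gives $h_j'\ge h_j>0$ for each donor.

*Step 3: marginal densities.* Update (1) applies an orthogonal matrix $O$ to the $s+1$ points and then shifts the donors by $v$. The components in $w^\perp$ remain independent Gaussians, independent of the margins, with means of norm at most one. Each contributes a factor of at most $e^{1/2}$ to $\|f_I\|_{L^2}$.

For the margins, fix a nonempty $I\subseteq\{0,\dots,s\}$ and condition on $h_{I^c}$. Then $h_I'=O_{II}h_I+u$ for a fixed vector $u$. The matrix $O_{II}$ is a contraction. It differs from the identity by a matrix of rank at most two and norm at most $\alpha$, so $|\det O_{II}|\ge(1-\alpha)^2\ge1/2$. Let $\phi$ be the standard Gaussian density on $\mathbb R^I$. Since $h_I$ has density at most $2^{|I|}\phi$, the conditional density of $h_I'$ at $x$ is at most
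$$
2^{|I|+1}\phi\big(O_{II}^{-1}(x-u)\big)\le2^{|I|+1}\phi(x-u).
$$

Only values of $h_{I^c}$ compatible with $\mathcal E$ contribute to $f_I$. For these, (2) and the nonnegativity of the donor margins give $|u_j|\le2$ for donors, and $|u_0|\le L+1/L$ if $0\in I$. On $\mathcal E$, the vector $h_I'$ lies in the positive orthant, where the reference density is $2^{|I|}\phi$. The density ratio is therefore at most $2e^{\langle u,x\rangle-\|u\|^2/2}$. Its $L^2$ norm under the reference law is at most $2^{1+|I|/2}e^{\|u\|^2/2}$.

Average over $h_{I^c}$ using Minkowski's inequality. Lemma B.1 then applies with $b_j=C$ for donors and $b_0=Ce^{L^2/2}=Ct$. The total error is at most
$$
\frac Ct+\frac{C(s+t)}{\sqrt n}\lesssim\frac1t+\frac{L^2\tau}{\sqrt n}\lesssim\frac{\log t}t.\qquad∎
$$

For the lower bounds, draw $w$ uniformly from the sphere. The *version space* of a dataset is the set of unit vectors consistent with it. The posterior of $w$ is uniform on this set. Let $V_m$ be its normalized measure after $m$ genuine examples.

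**Lemma B.2 (Version space volume).** *For $n\le N$,*
$$
\mathbb E\log V_n-\mathbb E\log V_N\ge(N-n)\Big(\log2-\frac{2N}d\Big),\qquad \operatorname{Var}(\log V_n)\le\frac{CN^2}d.
$$
*Moreover, any predictor trained on $n$ examples has expected accuracy at most $1/2+\sqrt{n/d}$.*

*Proof.* The variable $2^mV_m$ is the likelihood ratio of the data with respect to independent uniform labels. Put $D_m=\mathbb E\log(2^mV_m)$, and let $w'$ be an independent copy of $w$. By Jensen's inequality, symmetry, and $|\frac2\pi\arcsin q|\le|q|$,
$$
e^{D_m}\le\mathbb E\big(1+\tfrac2\pi\arcsin\langle w,w'\rangle\big)^m\le\mathbb E\cosh\big(m\langle w,w'\rangle\big)\le e^{m^2/(2d)}.
$$
The increment $\iota_j=D_{j+1}-D_j$ equals $\log2$ minus the conditional entropy of a new label, given its input and $j$ examples. It is therefore nonnegative and nondecreasing in $j$. Hence $\iota_j\le D_{2N}/N\le2N/d$ for $j\le N$, which gives the first claim. Pinsker's inequality bounds the accuracy by $1/2+\sqrt{\iota_n/2}$, which gives the last.

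For a binary distribution $(p_+,p_-)$,
$$
\sum_\pm p_\pm\log^2(2p_\pm)\lesssim(p_+-p_-)^2\lesssim\sum_\pm p_\pm\log(2p_\pm).
$$
The ratio $V_{j+1}/V_j$ is the predictive probability of the observed label, so $\mathbb E\log^2(2V_{j+1}/V_j)\lesssim\iota_j$. Given $w$, the examples are independent, and the law of the volumes does not depend on $w$. The Efron–Stein inequality yields $\operatorname{Var}(\log V_n)\lesssim n\,\iota_{n-1}\lesssim N^2/d$. ∎

**Proof of Theorem 4.1, lower bound.** Let $K=\lceil C_1(1+n/\sqrt d)\rceil$ for a large constant $C_1$, and let $N=n+K$. For large $d$ we have $N\le d/11$. By Lemma B.2, the means of $\log V_n$ and $\log V_N$ differ by at least $K/2$. Each variable is within $K/8$ of its mean with probability at least $0.9$.

Put $\theta=\mathbb E\log V_N+K/8$. The verifier accepts a dataset if its version space contains $w$ and has measure at most $e^\theta$. Genuine data are accepted with probability at least $0.9$.

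Given the input, an amplifier's output is independent of $w$. It is therefore accepted with conditional probability at most $e^\theta/V_n$. Its overall acceptance probability is at most $0.1+e^{-K/4}$. Thus $\varepsilon_{\mathcal H}(n,K)\ge1/2$, and Proposition 3.1 finishes the proof. ∎

**Proof of Proposition 4.2.** Given $n$ signed points with posterior $\pi$ and version space measure $V$, define
$$
A=\big\{z:\ \|z\|\ge\sqrt d/2,\ \ \pi\{w':\langle w',z\rangle>0\}>3/4\big\}.
$$
We first bound the standard Gaussian measure $\gamma$ of $A$, assuming it is positive. Choose a $10$-Lipschitz function $\chi$ with $1_{u>0}\le\chi(u)\le1_{u>-0.1}$. For standard Gaussian $z$, set $F(w')=\mathbb E[\chi(\langle w',z\rangle)\mid z\in A]$.

Gaussian tail bounds show that $F$ is $C\sqrt{\log(2/\gamma)}$-Lipschitz. Its average over the sphere is at most $0.6$, because a coordinate of $w'$ has density at most $\sqrt{d/(2\pi)}$. Its average over the version space exceeds $3/4$. By concentration on the sphere, conditioning on a set of measure $V$ changes the mean of a $1$-Lipschitz function by at most $C\sqrt{\log(2/V)/d}$. Hence
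$$
\log(2/\gamma)\log(2/V)\gtrsim d.
$$
Since $\mathbb E[1/V]\le2^n$, we have $V\ge2^{-n}d^{-2}$ with probability at least $1-d^{-2}$. In that case $\gamma\le2d^{-2}$, provided the constant in $n\le cd/\log d$ is small enough.

The verifier accepts $n+1$ points if each has positive margin, has norm at least $\sqrt d/2$, and lies outside the set $A$ defined by the other $n$. Since $\nu_w$ is at most twice the Gaussian measure, a union bound shows that genuine data pass with probability $1-O(1/d)$. If an appended point passes the last two checks, its margin is positive with posterior probability at most $3/4$. The error is thus at least $1/4-O(1/d)$. ∎

## C Proofs for Section 5

Let $\lambda_1>\dots>\lambda_m$ be the squared singular values of a standard Gaussian $m\times p$ matrix with $m<p$. Write $\Lambda=\operatorname{diag}(\lambda_i)$, $a=p-m$ and $b=a-1$. We use four known facts.

**(W1)** (Muirhead, 1982.) The singular frames can be taken Haar distributed and independent of $\Lambda$. The density of $\Lambda$ is proportional to $e^{-\Phi}$, where
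$$
\Phi=\tfrac12\sum_i(\lambda_i-b\log\lambda_i)-\sum_{i<j}\log(\lambda_i-\lambda_j).
$$

**(W2)** (von Rosen, 1988.) We have $\mathbb E\sum_i\lambda_i^{-1}=\frac m{a-1}$ for $a\ge2$, and $\mathbb E\sum_i\lambda_i^{-2}=\frac{m(p-1)}{a(a-1)(a-3)}$ for $a\ge4$.

**(W3)** (Davidson and Szarek, 2001; Chen and Dongarra, 2005.) We have $\Pr(\sqrt{\lambda_1}>\sqrt p+\sqrt m+u)\le e^{-u^2/2}$ for $u\ge0$, and $\Pr(\lambda_m<a^2/(30p))\le2^{-a}$.

**(W4)** (Szarek, 1991.) The $j$-th smallest singular value of a standard Gaussian $d\times d$ matrix is at most $Cj/\sqrt d$ with probability at least $1-Ce^{-cj}$. For $j>d/2$ this is the usual operator norm bound.

**Lemma C.1 (Gaussian comparisons).** *Let $\xi\sim\mathcal N(0,I_\ell)$, and let $q$ be an independent uniform unit vector. For fixed $\theta\in\mathbb R$, $F\in\mathbb R^\ell$ and $v_i>0$:*

1. $\mathrm{TV}(\xi+\theta q,\ \xi)\le\theta^2/\sqrt\ell$.
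2. $\mathrm{TV}(\xi-qq^\top F,\ \xi)\le\|F\|/\ell+2\|F\|^2/\ell^{3/2}$ *if $\ell\ge2$.*
3. $\mathrm{TV}\big(\mathcal N(0,\operatorname{diag}(v_i)),\ \mathcal N(0,I_\ell)\big)\le(\sum_i\log^2v_i)^{1/2}$.

*Proof.* For 1, let $q'$ be an independent copy of $q$. The $\chi^2$ divergence is $\mathbb Ee^{\theta^2\langle q,q'\rangle}-1\le e^{\theta^4/(2\ell)}-1$. This is at most $\theta^4/\ell$ whenever the claim is nontrivial.

For 2, condition on $u=\langle q,F\rangle/\|F\|$. The shift along $F$ has size $u^2\|F\|$. The shift in $F^\perp$ has uniform direction and size at most $|u|\|F\|$. Apply part 1 in $F^\perp$ and use $\mathbb Eu^2=1/\ell$.

For 3, the Hellinger affinity is $A=\prod_i\cosh(\frac12\log v_i)^{-1/2}\ge\exp(-\sum_i\log^2v_i/16)$, and $\mathrm{TV}\le\sqrt{1-A^2}$. ∎

**Lemma C.2 (Relative eigenvalue gaps).** *Let $\Gamma(\Lambda)=\min\{1,(\sum_{i<m}\log^2(\lambda_i/\lambda_{i+1}))^{1/2}\}$. If $m<p\le4m$, then $\mathbb E\,\Gamma(\Lambda)\le C/\sqrt a$.*

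*Proof.* We may assume that $b$ exceeds a large constant. Put $\lambda_\pm=(\sqrt{m+b}\pm\sqrt m)^2$, so that $\lambda_+\lambda_-=b^2$ and $\lambda_+\ge9\lambda_-$. For $z=t+\mathrm i\eta$ with $\eta>0$, define
$$
W=\sum_i\frac2{z-\lambda_i}+\frac bz-1,\qquad Q=\sum_i\frac2{|z-\lambda_i|^2}+\frac b{|z|^2},\qquad \delta(z)=\frac{(z-\lambda_-)(z-\lambda_+)}{z^2}.
$$
Note that $|\operatorname{Im}W|=\eta Q$.

*Step 1: the loop equation.* Let $h(\lambda)=\lambda/(z-\lambda)$ and $J_h=\sum_i(h'(\lambda_i)-h(\lambda_i)\partial_i\Phi)$. Using
$$
\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}=\frac z{(z-\lambda_i)(z-\lambda_j)}
$$
and expanding, we obtain
$$
8J_h/z=W^2-\delta(z)+4\sum_i(z-\lambda_i)^{-2}.
$$
The density vanishes on the boundary of its support. Hence $\mathbb E[J_hF]=-\mathbb E\sum_ih(\lambda_i)\partial_iF$ for bounded $F$ with bounded derivatives, and likewise $\mathbb EJ_{h\bar h'}=0$. Taking $F=\bar J_h$ and combining these two identities gives
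$$
\mathbb E|J_h|^2=\mathbb E\Big[\sum_i|h'(\lambda_i)|^2+\frac b2\sum_i\frac{|h(\lambda_i)|^2}{\lambda_i^2}+\sum_{i<j}\frac{|h(\lambda_i)-h(\lambda_j)|^2}{(\lambda_i-\lambda_j)^2}\Big]\le\frac{|z|^2}4\,\mathbb EQ^2.
$$
Therefore
$$
\|W^2-\delta(z)\|_{L^2}\le6\|Q\|_{L^2}.\tag{3}
$$

*Step 2: the bulk.* Fix $t\in(\lambda_-,\lambda_+)$. Put $D=\sqrt{-\delta(t)}$ and $e(t)=c\min\{t-\lambda_-,\lambda_+-t\}$. For small $c$ and $\eta\le e(t)$, we have $|\delta(z)+D^2|\le D^2/100$. Since $Q\le|W|/\eta$, the left side $Y$ of (3) satisfies $Y\le6(2D+\sqrt Y)/\eta$. Thus $Y\lesssim D/\eta$ when $\eta D\ge1$.

By Chebyshev's inequality, with probability at least $1-C/(\eta D)^2$ we have $|W^2+D^2|\le D^2/50$ at both $t+\mathrm i\eta$ and $t+\mathrm i\eta/4$. Then $|\operatorname{Im}W|\in[0.98D,1.02D]$ at both points.

If no eigenvalue lies within $\eta$ of $t$, termwise comparison gives $Q(t+\mathrm i\eta/4)\le2Q(t+\mathrm i\eta)$. So $|\operatorname{Im}W|$ drops by a factor of at least two between these points, which is a contradiction. Hence $\Pr(\min_i|t-\lambda_i|\ge\eta)\le C/(\eta D)^2$ for all $\eta\le e(t)$. Integrating in $\eta$ and then in $t$,
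$$
\mathbb E\int_{\lambda_-}^{\lambda_+}\min\big\{\min_i|t-\lambda_i|,\,e(t)\big\}\frac{dt}{t^2}\lesssim\int_{\lambda_-}^{\lambda_+}\frac{dt}{t\sqrt{(t-\lambda_-)(\lambda_+-t)}}=\frac\pi b.
$$
An eigenvalue-free interval $(u,v)\subseteq(\lambda_-,\lambda_+)$ contributes at least $c\min\{1,\log^2(v/u)\}$ to the integral on the left. By Jensen's inequality, the parts of the gaps inside $(\lambda_-,\lambda_+)$ contribute $O(b^{-1/2})$ to $\mathbb E\Gamma$.

*Step 3: the edges.* The remaining parts contribute at most
$$
\mathbb E\log_+(\lambda_1/\lambda_+)+\mathbb E\min\{1,\log_+(\lambda_-/\lambda_m)\}.
$$
By (W3), the first term is $O(p^{-1/2})$, and $\lambda_m\ge\lambda_-/30$ except with probability $2^{-a}$.

Take $t=(1-u)\lambda_-$ with $b^{-1/2}\le u\le29/30$. Set $D=\sqrt{\delta(t)}\asymp b\sqrt u/\lambda_-$ and $\eta=12/D$. The ratio $\eta/(u\lambda_-)\asymp1/(bu^{3/2})$ is small, so $|\delta(z)-D^2|\lesssim D/(u\lambda_-)$. Since $D|\operatorname{Im}W|\le|W-D|\,|W+D|$, inequality (3) gives
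$$
12\|Q\|_{L^2}\le6\|Q\|_{L^2}+CD/(u\lambda_-).
$$
An eigenvalue within $\eta$ of $t$ forces $Q\ge\eta^{-2}$. This has probability at most $\eta^4\,\mathbb EQ^2\lesssim b^{-2}u^{-3}$.

A dyadic range of $u$ is covered by $O(bu^{3/2})$ such windows. Summing over ranges yields
$$
\Pr\big(\lambda_m\le(1-u)\lambda_-\big)\le Cb^{-1}u^{-3/2}+2^{-a}\qquad(b^{-1/2}\le u\le1).
$$
Integrating in $u$ bounds the second term by $Cb^{-1/2}$. ∎

**Proof of Proposition 5.2.** Write the input as $y=X\beta+\xi$ with $X\in\mathbb R^{n\times d}$.

*(a)* Append a row $g\sim\mathcal N(0,I_d)$ with an independent $\mathcal N(0,1)$ label. Multiply the data on the left by a Haar orthogonal matrix $O$, and call the result $(X',y')$. Let $q$ be the last column of $O$. Then $g=X'^\top q$ and
$$
y'-X'\beta=\xi'-qq^\top X'\beta,
$$
where $X',\xi',q$ are independent and $X',\xi'$ are standard Gaussian. Condition on $X'$ and apply Lemma C.1(2), using $\mathbb E\|X'\beta\|^2\le(n+1)\rho$.

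*A reduction for (b)–(d).* Let $r=\min\{n+1,d\}$. It suffices to produce a pair $(V',\Lambda')$ distributed as the right singular frame and squared singular values of a Gaussian $(n+1)\times d$ matrix, together with a vector $\zeta\in\mathbb R^r$. We then draw a fresh Haar frame $U'$ and fresh Gaussian noise $\xi'$, and output
$$
X'=U'\Lambda'^{1/2}V'^\top,\qquad y'=U'\zeta+(I-U'U'^\top)\xi'.
$$
The error is at most the expected distance from $\mathcal N(0,I_r)$ of the *residual* $\zeta-\Lambda'^{1/2}V'^\top\beta$, conditional on $(V',\Lambda')$.

*(b)* Let $S=X^\top X$ and let $\hat\beta$ be the least-squares estimate. For a fresh Gaussian $g$, diagonalize $S'=S+gg^\top=V'\Lambda'V'^\top$ and set $\zeta=\Lambda'^{1/2}V'^\top\hat\beta$. Given $X$ and $g$,
$$
S'^{1/2}(\hat\beta-\beta)\sim\mathcal N\big(0,(I-uu^\top)^{-1}\big),\qquad u=S'^{-1/2}g.
$$
The vector $u$ is the last row of the Haar frame $[X;g^\top]S'^{-1/2}$. It is thus rotation invariant and independent of $S'$. The covariance above is the identity plus a spike of size $g^\top S^{-1}g$ along $u$. Condition on this size and on the Gaussian coefficient of the spike. Lemma C.1(1) and (W2) bound the error by $\mathbb E[g^\top S^{-1}g]/\sqrt d=\sqrt d/(n-d-1)$.

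For (c) and (d) we may assume $a\ge4$. Write $X=U\Lambda^{1/2}V^\top$. The observed vector $\hat\theta=\Lambda^{-1/2}U^\top y$ equals $V^\top\beta+\Lambda^{-1/2}\xi_0$, with $\xi_0$ an independent standard Gaussian. Using fresh randomness, draw $\Lambda'$ from the conditional law, given $\Lambda$, of the spectrum after one Gaussian row is appended. The spectra interlace: $\lambda_i'\ge\lambda_i\ge\lambda_{i+1}'$.

*(c)* Set $V'=V$ and $\zeta=\Lambda'^{1/2}\hat\theta$. Given both spectra, the residual is $\mathcal N(0,\operatorname{diag}(\lambda_i'/\lambda_i))$. Interlacing gives $\lambda_i'/\lambda_i\le\lambda_i'/\lambda_{i+1}'$ for $i<d$, and $\lambda_d'/\lambda_d\le\lambda_{d-1}/\lambda_d$. By Lemmas C.1(3) and C.2, the error is at most $\mathbb E\Gamma(\Lambda')+\mathbb E\Gamma(\Lambda)\lesssim a^{-1/2}$.

*(d)* Draw a uniform unit vector $v$ orthogonal to the columns of $V$. Draw $q\in\mathbb R^{n+1}$ uniformly from the unit sphere of the last $a$ coordinates. Choose an orthonormal basis $R\in\mathbb R^{(n+1)\times n}$ of $q^\perp$ such that $R^\top\Lambda'R$ is diagonal, with entries $\mu_1\ge\dots\ge\mu_n$. Let $e$ be a unit vector orthogonal to the range of $\Lambda'^{1/2}R$, and draw $\gamma\sim\mathcal N(0,1)$. Set
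$$
V'=VR^\top+vq^\top,\qquad\zeta=\Lambda'^{1/2}R\hat\theta+\gamma e.
$$
The frame $V'$ is Haar and independent of $(\Lambda,\Lambda',q)$. The residual is
$$
\big(\Lambda'^{1/2}R\Lambda^{-1/2}\xi_0+\gamma e\big)-\Lambda'^{1/2}qq^\top V'^\top\beta.
$$
Given $(V',\Lambda,\Lambda',q)$, the term in parentheses is centered Gaussian, with covariance eigenvalues $\mu_i/\lambda_i$ and $1$. Both $\mu_i$ and $\lambda_i$ lie in $[\lambda_{i+1}',\lambda_i']$. Replacing this term by an independent standard Gaussian therefore costs at most $\mathbb E\Gamma(\Lambda')\lesssim a^{-1/2}$.

The other term involves only the last $a$ coordinates. Let $f$ be that part of $V'^\top\beta$, and let $\sigma^2=\lambda_{n+2-a}'$ be the largest corresponding eigenvalue. Replacing $\Lambda'^{1/2}$ by $\sigma I$ on these coordinates can only increase the distance, because the change is undone by a contraction followed by the addition of independent noise. Conditional on $(V',\Lambda')$, Lemma C.1(2) bounds the remaining error by
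$$
\sigma\|f\|/a+2\sigma^2\|f\|^2/a^{3/2}.
$$
We have $\mathbb E\|f\|^2\le\rho a/d$. Complete the design to a square matrix and apply (W4) with $j=2a-1$. This gives $\sigma\lesssim a/\sqrt d$, except with probability $Ce^{-ca}$. The total error is $O(a^{-1/2}+\sqrt{\rho a}/d+\rho a^{3/2}/d^2)$. The middle term is the geometric mean of the other two, so (d) follows. ∎

**Proof of Theorem 5.1, upper bound.** By Proposition 3.1, we may take $k=1$. For $n\ge d+\omega$, use Proposition 5.2(c) if $n\le2d+1$, and (b) otherwise. For $n\le d-\omega$, use (a) if $n\le d/2$, and (d) otherwise, noting that $\rho a^2/d^2\ge1$.

Now suppose $|n-d|<\omega$. If $\rho\le16$, use (a). If $\omega<1$, then $\psi\gtrsim1$ and there is nothing to prove. Otherwise apply (d) at sample size $d-\lceil\omega\rceil\in[d/2,n]$. Monotonicity in $n$ gives an error of at most $C/\sqrt\omega\lesssim\psi$. ∎

**Proof of Theorem 5.1, lower bound.** By Proposition 3.1, it suffices to find $K\lesssim\max\{1,1/\psi\}$ with $\varepsilon_{\mathcal R_\rho}(n,K)\ge1/2$. Write $N=n+K$ and $r=\min\{N,d\}$.

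*The verifier.* Draw $\beta\sim\mathcal N(0,I/\tau)$ with $\tau=100d/\rho$, so that $\Pr(\|\beta\|^2>\rho)\le0.01$. After $m$ examples with Gram matrix $S_m$, the posterior is Gaussian with covariance $\Sigma_m=(S_m+\tau I)^{-1}$. Let $c_{m,1}\le\dots\le c_{m,d}$ be its eigenvalues. With independent standard normals $g_i$, define
$$
T_m=\sum_{i\le r}c_{m,i}\,g_i^2.
$$
Given $N$ examples, the verifier computes their posterior mean $\hat\beta'$ and the projector $P'$ onto their row space. It accepts if $P'$ has rank $r$ and $\|P'(\beta-\hat\beta')\|^2\le\theta$. For genuine data, this statistic has the law of $T_N$.

For amplified data, condition on the input and output. Then $\beta$ still follows the posterior given the input. By Anderson's (1955) inequality, the Gaussian measure of a translate of a symmetric convex set is largest when the set is centered at the mean. By Cauchy interlacing, the eigenvalues of any $r$-dimensional compression of $\Sigma_n$ dominate $c_{n,1},\dots,c_{n,r}$. Hence
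$$
\varepsilon_{\mathcal R_\rho}(n,K)\ge\sup_\theta\big[\Pr(T_N\le\theta)-\Pr(T_n\le\theta)\big]-0.01.\tag{4}
$$

*A variance bound.* The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}F\le\mathbb E\langle\nabla F,(\nabla^2\Phi)^{-1}\nabla F\rangle$ under a density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succ0$ on a convex domain. In (W1), $\nabla^2\Phi\succeq\operatorname{diag}(b/(2\lambda_i^2))$. So for every $\tau\ge0$,
$$
\operatorname{Var}\sum_i(\lambda_i+\tau)^{-1}\le\frac2b\,\mathbb E\sum_i\lambda_i^{-2}.\tag{5}
$$
Let $T_m^\circ=\sum_{i\le\min\{m,d\}}c_{m,i}g_i^2$. Combining (5) with (W2) gives
$$
\operatorname{Var}T_m^\circ\lesssim md/|m-d|^3\qquad\text{if }|m-d|\ge4.\tag{6}
$$

Below, $a=|n-d|$ and, for $a>0$, $\sigma=\sqrt{nd/a^3}$. We fix a large constant $C_1$ and then a much larger constant $C_0$. We couple the designs by nesting, so that $c_{N,i}\le c_{n,i}$.

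*Case 1: $n<d$ and $a\ge C_0(1+\omega)$.* Take $K=\lceil C_1(1+\tau\sigma)\rceil$, and note that $\tau\sigma=100/\psi$. Since $\tau\le100a^2/(C_0^2d)$, we have $K\le a/2$. By (W3), with probability at least $0.99$ all nonzero eigenvalues of $S_N$ exceed $4\tau$. Writing $Z=\sum_{i=n+1}^Ng_i^2$, we then have
$$
T_n=T_n^\circ+Z/\tau,\qquad T_N\le T_n^\circ+Z/(4\tau).
$$
By (6) and Chebyshev's inequality, with probability at least $0.98$ both $|T_n^\circ-\mathbb ET_n^\circ|\le K/(10\tau)$ and $|Z-K|\le K/10$ hold. The threshold $\theta=\mathbb ET_n^\circ+K/(2\tau)$ makes the right side of (4) at least $1/2$.

*Case 2: $n>d$ and $a\ge C_0(1+\omega)$.* Take $K=\lceil C_1\sqrt{na/d}\,\rceil=\lceil C_1/\psi\rceil$, and first suppose $K\le a$. Here $a^2/(30n)\ge\tau$, so $S_n\succeq\tau I$ except with probability $2^{-a}$. On this event, comparing ordered eigenvalues gives
$$
\operatorname{tr}\Sigma_n-\operatorname{tr}\Sigma_N\ge\tfrac14\big(\operatorname{tr}S_n^{-1}-\operatorname{tr}S_N^{-1}\big).
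$$
The left side is always nonnegative. By (5) and (W2), $\|\operatorname{tr}S_n^{-1}\|_{L^2}\lesssim d/a$. Cauchy–Schwarz on the exceptional event yields
$$
\mathbb ET_n-\mathbb ET_N\ge\frac14\Big(\frac d{a-1}-\frac d{a+K-1}\Big)-\frac{Cd}a\,2^{-a/2}\ge\frac{dK}{10a^2}\ge\frac{C_1\sigma}{10}.
$$
Both standard deviations are $O(\sigma)$ by (6). Chebyshev's inequality makes the right side of (4) at least $1/2$.

If instead $K>a$, then $4C_1^2(1/a+1/d)>1$. So $d$ is bounded by a constant and $1/\psi\asymp n$. Now $T_n\ge g_1^2/(\tau+\operatorname{tr}S_n)\ge c/n$ with probability at least $0.9$, while $\mathbb ET_N\le d/(N-d-1)$. By Markov's inequality, it suffices to replace $K$ by a large constant multiple of $n$.

*Case 3: $a<C_0(1+\omega)$.* Apply Case 2 at sample size $d+\lceil C_0(1+\omega)\rceil$, which is at least $n$ and is $O(d)$. Monotonicity in $n$ gives a valid $K\lesssim\sqrt{1+\omega}$. This suffices if $\omega\le1$ or $d$ is bounded. Otherwise $\psi^2\lesssim\sqrt\rho/n=d/(n\omega)$, so it also suffices if $n\ge d/2$.

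In the remaining situation, $d$ is large, $n<d/2$ and $\omega\gtrsim d$. Thus $\rho\lesssim1$ and $\psi\lesssim n^{-1/2}$. Since $\mathcal R_1\subseteq\mathcal R_\rho$, we may use (4) with $\tau=100d$. Take $K=\lceil C_1\sqrt n\,\rceil$, so that $N\le d$.

Replacing one row changes $\operatorname{tr}\Sigma_m$ by at most $1/\tau$. The Efron–Stein inequality therefore gives $\operatorname{Var}T_m\lesssim N/d^2$ for $m\in\{n,N\}$. By the Sherman–Morrison formula,
$$
\mathbb ET_n-\mathbb ET_N=\mathbb E\operatorname{tr}(\Sigma_n-\Sigma_N)=\sum_{j=n}^{N-1}\mathbb E\,\frac{x_{j+1}^\top\Sigma_j^2x_{j+1}}{1+x_{j+1}^\top\Sigma_jx_{j+1}}\gtrsim\frac Kd.
$$
The last step holds because, with probability at least $1/2$, $\|S_j\|\le9d$ and $d/2\le\|x_{j+1}\|^2\le2d$. Since $K^2\ge C_1N/2$, Chebyshev's inequality again makes the right side of (4) at least $1/2$. ∎

**Proof of Corollary 5.3.** By Proposition 5.2(a) and (b), any fixed error is attained with $O(\min\{d,\rho^2\})$ examples. If $n\le\min\{d/2,\rho^2\}$, then $\psi^2\ge\rho^2/(8n)\ge1/8$, and Theorem 5.1 bounds the error below by a universal constant. ∎
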